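# Tight Iteration Bounds for the Inexact Variable Metric Method as the Tolerance Approaches One

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the worst-case cost of loosening the inexactness criterion in the variable metric method of Gonçalves, Gonçalves and Menezes. Let $\theta<1$ be the relative tolerance and $M$ the memory of the line search, and put $\delta=1-\theta^2$ and $q=2^{1-M}$. For a problem in $\mathbb R^n$ with Lipschitz gradient and initial gap $\Delta\ge\varepsilon^2$, we prove that a search direction of norm less than $\varepsilon$ is found within
$$O\Big(\frac{\Delta}{\varepsilon^2}\,\frac{n}{\delta^{2-q}}\,\log\Big(1+\frac1{n\delta^{q}}\Big)\Big)$$
iterations. If $n\ge M+2$ and the Armijo constant is at most $1/4$, an admissible run on a convex quadratic over a box attains this bound, up to a factor independent of $n,\delta,\Delta,\varepsilon$. For nondecreasing tolerances $\theta_k$, under the same restrictions, a stationary limit point is guaranteed on all problems with Lipschitz gradient and bounded level set if and only if $\sum_k\delta_k^{2-q}/\log(2/\delta_k)=\infty$, where $\delta_k=1-\theta_k^2$.

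**Keywords:** Convex-constrained optimization; inexact variable metric method; nonmonotone line search; iteration complexity; lower bound.

## 1 Introduction

We study the problem
$$\min_{x\in C}f(x),\tag{1}$$
in which $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f$ is continuously differentiable. A point $x_*\in C$ is stationary if $\langle\nabla f(x_*),y-x_*\rangle\ge0$ for every $y\in C$.

The spectral projected gradient method [3] solves (1) by combining projections onto $C$ with the nonmonotone line search of [9], whose reference value is the largest of the last $M$ function values. Since projections may be expensive, [4] allowed the direction $d_k$ to be an approximate minimizer of
$$Q_k(d)=\tfrac12\langle B_kd,d\rangle+\langle\nabla f(x_k),d\rangle\quad\text{subject to}\quad x_k+d\in C,$$
with $B_k$ positive definite. There, $d_k$ must achieve a fixed fraction of the optimal value. Gonçalves, Gonçalves and Menezes [8] replaced this requirement by one that a single linear minimization can check. They accept $d_k=y_k-x_k$ when $y_k\in C$ and
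$$\langle\nabla f(x_k)+B_kd_k,\,y_k-y\rangle\le\theta_k^2\langle B_kd_k,d_k\rangle\qquad\forall y\in C.\tag{2}$$
Their Theorem 2 says that all limit points are stationary if the initial level set is bounded and $\sup_k\theta_k<1$. Their experiments use $\theta_k=0.9995$.

Complexity bounds of order $\varepsilon^{-2}$ for methods with criteria of this type were later obtained in [2, 7], with tolerances bounded away from their limiting values. It is also shown in [7, Lemma 6] that (2) implies the criterion of [4] when $\theta_k^2<1/2$. For tolerances close to one, the best estimate known to us comes from the inequality $\langle\nabla f(x_k),d_k\rangle\le-\delta_k\langle B_kd_k,d_k\rangle$ of [8], where $\delta_k=1-\theta_k^2$. When $\nabla f$ is Lipschitz, Zoutendijk's argument (see [11, Section 3.2], and [6] for nonmonotone searches) turns this into a decrease of order $\delta_k^2\|d_k\|^2$. One obtains $O(\delta^{-2}\varepsilon^{-2})$ iterations for a fixed tolerance, and the sufficient condition $\sum\delta_k^2=\infty$ for a nondecreasing one.

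The aim of this paper is to find the true dependence on the tolerance, for Lipschitz gradients. Throughout, we write
$$q=2^{1-M},\qquad p=2-q,\qquad\Psi(n,R)=n\log(1+R/n).$$
We show that, for an initial gap $\Delta\ge\varepsilon^2$, the number of iterations needed to reach $\|d_k\|<\varepsilon$ is at most a constant times
$$\frac{\Delta}{\varepsilon^2\delta^{p}}\,\Psi(n,\delta^{-q}).\tag{3}$$
We also show that, for nondecreasing tolerances and a bounded level set, the condition
$$\sum_{k\ge0}h(\delta_k)=\infty,\qquad h(\delta):=\frac{\delta^{p}}{\log(2/\delta)},\tag{4}$$
guarantees a stationary limit point. If $f$ is convex, it guarantees that all limit points are solutions. Finally, we construct convex quadratic examples which show that neither (3) nor (4) can be improved when $n\ge M+2$ and the Armijo constant is at most $1/4$. Here the worst case is taken over all matrices and directions that the method admits.

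In particular, in a fixed dimension the monotone method pays a factor $\delta^{-1}\log(1/\delta)$ instead of $\delta^{-2}$. The exponent is $3/2$ for $M=2$ and $7/4$ for $M=3$. The classical estimate is sharp only when $n$ is at least of order $\delta^{-q}$. The choice $\theta_k=k/(k+1)$ satisfies (4) for $M=1$ and violates it for every $M\ge2$.

The gain has a geometric source. Criterion (2) admits an almost horizontal direction only near the boundary of $C$, and short steps in such directions lead away from the boundary. We quantify this with a symmetric subset of $C$ centered at the iterate, in the spirit of Macbeath regions [10], and with the determinant argument known as the elliptical potential lemma [1, Lemma 11]. Determinants were used in a different way to count poor quasi-Newton directions in [5].

The remainder is arranged as follows. Section 2 recalls the method and proves the upper bounds. Section 3 contains the examples and the lower bounds, and Section 4 discusses their scope. The determinant estimate is proved in the appendix.

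## 2 The inexact variable metric method and its complexity analysis

Fix $L>1$, and let $\mathbb B$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[1/L,L]$. We write $\|d\|_B^2=\langle Bd,d\rangle$. In this section **$\nabla f$ is assumed to be $L$-Lipschitz on $C$**. Using one constant for both purposes loses nothing, because $L$ can be enlarged.

**Algorithm 1** ([8]) Take $x_0\in C$, $\tau\in(0,1)$, an integer $M\ge1$ and $\{\theta_k\}\subset[0,1)$. For $k=0,1,\dots$:

1. Select $B_k\in\mathbb B$ and $y_k\in C$ such that $d_k=y_k-x_k$ satisfies (2).
2. If $d_k=0$, stop.
3. Let $F_k=\max\{f(x_{k-j}):0\le j\le\min\{k,M-1\}\}$. Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$f(x_k+\alpha d_k)\le F_k+\tau\alpha\langle\nabla f(x_k),d_k\rangle.\tag{5}$$

A *run* is any sequence that can be produced in this way. We use the notation
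$$g_k=\nabla f(x_k),\qquad w_k=g_k+B_kd_k,\qquad\sigma_k=F_k-f(x_k)\ge0.$$
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $L$, $\tau$ and $M$. Note that $\Psi$ is increasing in each argument and positively homogeneous of degree one, and that $\log(1+R)\le\Psi(n,R)\le R$ for $n\ge1$.

**Remark 1.** (i) Since $\langle w_k,d_k\rangle=\langle g_k,d_k\rangle+\|d_k\|_{B_k}^2$, criterion (2) is equivalent to
$$G_k+\delta_k\|d_k\|_{B_k}^2\le-\langle g_k,d_k\rangle,\qquad G_k:=\sup_{y\in C}\langle w_k,x_k-y\rangle\ge0.\tag{6}$$
(ii) Hence a nonzero $d_k$ is a descent direction, Step 3 is well defined, and $\{F_k\}$ is nonincreasing. (iii) If $d_k=0$, then (6) says that $x_k$ is stationary. If $x_k\to x_*$ and $d_k\to0$ along a subsequence, passing to the limit in (6) for each fixed $y$ shows that $x_*$ is stationary.

For $d_k\ne0$, define
$$u_k=d_k/\|d_k\|,\qquad\eta_k=-\langle g_k,u_k\rangle,\qquad\ell_k=\alpha_k\|d_k\|.$$
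From (6) and (5) we get
$$\eta_k\ge\delta_k\|d_k\|/L,\qquad F_k-f(x_{k+1})\ge\tau\ell_k\eta_k.\tag{7}$$
The Lipschitz condition gives $f(x_k+su_k)\le f(x_k)-s\eta_k+Ls^2/2$ for $0\le s\le\|d_k\|$. If $\alpha_k<1$, the step $2\alpha_k$ was rejected, so $\sigma_k+2(1-\tau)\ell_k\eta_k<2L\ell_k^2$. Thus
$$\alpha_k<1\quad\Longrightarrow\quad\ell_k\ge\max\Big\{\frac{(1-\tau)\eta_k}{L},\ \sqrt{\frac{\sigma_k}{2L}}\Big\}.\tag{8}$$

**Definition 1.** Given $\varepsilon>0$ and $\delta\in(0,1]$, iteration $k$ is *active* if $d_k\ne0$, $\delta_k\ge\delta$ and $\max\{\|d_k\|,\sqrt{\sigma_k}\}\ge\varepsilon$. Its *weight* is $\mu_k=\min\{1,\ell_k/\varepsilon\}$ if $\|d_k\|\ge\varepsilon$, and $\mu_k=1$ otherwise.

**Lemma 1.** *Every active iteration satisfies*
$$F_k-f(x_{k+1})\gtrsim\varepsilon^2\delta\mu_k,\qquad\mu_k\gtrsim\delta,\qquad\mu_k\gtrsim\min\{1,\sqrt{\sigma_k}/\varepsilon\}.\tag{9}$$

*Proof.* The last two estimates are trivial if $\mu_k=1$. If $\mu_k<1$, then $\ell_k<\varepsilon\le\|d_k\|$, so $\alpha_k<1$, and they follow from (7) and (8).

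The first estimate follows from (7) when $\|d_k\|\ge\varepsilon$. Otherwise $\sigma_k\ge\varepsilon^2$, and there are two cases. If $\ell_k^2\le\varepsilon^2/L$, then $f(x_{k+1})\le f(x_k)+\varepsilon^2/2\le F_k-\varepsilon^2/2$. If $\ell_k^2>\varepsilon^2/L$, then (7) gives $F_k-f(x_{k+1})\ge\tau\delta\ell_k^2/L\ge\tau\delta\varepsilon^2/L^2$. □

A nonmonotone search may give back part of the decrease made by a step. The next result measures how much must remain.

**Proposition 2.** *If iterations $k,\dots,k+M-1$ are active, then $F_k-F_{k+M}\gtrsim\varepsilon^2\delta^p\mu_k^q$.*

*Proof.* For $1\le j\le M$, put
$$E_j=\frac{F_k-f(x_{k+j})}{\varepsilon^2},\qquad\omega_j=\delta^2\Big(\frac{\mu_k}{\delta}\Big)^{2^{1-j}}.$$
Then $\omega_1=\delta\mu_k$ and $\omega_{j+1}=\delta\sqrt{\omega_j}$, so $\omega_j\le1$. Moreover $\omega_{j+1}\lesssim\omega_j$, because $\mu_k\gtrsim\delta$.

We show by induction that $E_j\gtrsim\omega_j$. The case $j=1$ is (9). For the step from $j<M$ to $j+1$, write $E_j=A+S$, where $A=(F_k-F_{k+j})/\varepsilon^2\ge0$ and $S=\sigma_{k+j}/\varepsilon^2$. Applying (9) to iteration $k+j$ yields
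$$E_{j+1}\gtrsim A+\delta\min\{1,\sqrt S\}.$$
If $A\ge E_j/2$, then $E_{j+1}\gtrsim\omega_j\gtrsim\omega_{j+1}$. Otherwise $S\gtrsim\omega_j$, and $E_{j+1}\gtrsim\delta\sqrt{\omega_j}=\omega_{j+1}$.

Finally, $F_k-F_{k+M}=\varepsilon^2\min_jE_j\gtrsim\varepsilon^2\omega_M=\varepsilon^2\delta^p\mu_k^q$. □

So far we have used only $G_k\ge0$. We now use the upper bound on $G_k$ in (6) to limit the number of consecutive short steps.

**Proposition 3.** *Let $c_1=(1-\tau)/(4L^2)$. If iterations $k,\dots,k+N-1$ are active and $\sum_{j=k}^{k+N-1}\mu_j^q\le c_1$, then $N\lesssim\Psi(n,\delta^{-q})$.*

*Proof.* All indices below lie between $k$ and $k+N-1$. Since $q\le1$, we have $\sum\mu_j\le c_1<1/4$. In particular, $\|d_j\|\ge\varepsilon$, $\ell_j=\varepsilon\mu_j$ and $\alpha_j<1$. By (8) and the Lipschitz condition,
$$\eta_j\le\frac{L\varepsilon\mu_j}{1-\tau}\le\frac{\varepsilon}{4L},\qquad\|g_j-g_k\|\le L\varepsilon c_1\le\frac\varepsilon4.\tag{10}$$

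If $x_j+z\in C$ and $|\xi|\le1$, then
$$x_{j+1}+(1-2\mu_j)z+\xi\ell_ju_j=(1-2\mu_j)(x_j+z)+2\mu_j\Big(x_j+\frac{1+\xi}2\,\varepsilon u_j\Big)\in C,$$
because the last point in parentheses lies between $x_j$ and $y_j$. By induction on $j$,
$$x_j+\sum_{i<j}\xi_i\pi_{ij}\ell_iu_i\in C\quad\text{whenever all }|\xi_i|\le1,\qquad\pi_{ij}:=\prod_{i<l<j}(1-2\mu_l)\ge\frac12.$$
Inserting these points in (6), with suitable signs, we obtain
$$\sum_{i<j}\ell_i|\langle w_j,u_i\rangle|\le2G_j\le2\eta_j\|d_j\|.\tag{11}$$

To avoid any dependence on $\|g_k\|$, we pass to the following vectors of $\mathbb R^{n+1}$:
$$V_j=\frac{\mu_j}\delta\Big(u_j,\ \frac{\langle g_k,u_j\rangle}\varepsilon\Big),\qquad P_j=\Big(B_ju_j+\frac{g_j-g_k}{\|d_j\|},\ \frac\varepsilon{\|d_j\|}\Big).$$
The $V_j$ lie in a subspace of dimension $n$. By (10), $\|V_j\|\le2\mu_j/\delta$ and $\|P_j\|\le3L$. Furthermore,
$$\langle P_j,V_i\rangle=\frac{\mu_i}\delta\,\frac{\langle w_j,u_i\rangle}{\|d_j\|}.$$
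Therefore (10) and (11) give
$$\langle P_j,V_j\rangle\ge\frac{\mu_j}{\delta}\Big(\frac1L-\frac{\eta_j}{\varepsilon}\Big)\ge\frac{\mu_j}{2L\delta},\qquad\sum_{i<j}|\langle P_j,V_i\rangle|\le\frac{2\eta_j}{\varepsilon\delta}\lesssim\frac{\mu_j}\delta.$$
As $\mu_j/\delta\gtrsim1$, it follows that $\|P_j\|+\sum_{i<j}|\langle P_j,V_i\rangle|\lesssim\langle P_j,V_j\rangle$. We also have $\sum\|V_j\|^q\le2c_1\delta^{-q}\le\delta^{-q}$. Lemma 10 in the appendix completes the proof. □

We can now establish the complexity bound.

**Theorem 4.** *Assume that $\nabla f$ is $L$-Lipschitz on $C$, that $\delta_k\ge\delta>0$ for all $k$, and that $f(x_0)-\inf_Cf\le\Delta$, where $\Delta\ge\varepsilon^2>0$. If $\|d_k\|\ge\varepsilon$ for all $k<K$, then*
$$K\lesssim\frac{\Delta}{\varepsilon^2\delta^p}\,\Psi(n,\delta^{-q}).$$

*Proof.* By Proposition 3, there is an integer $N_0\lesssim\Psi(n,\delta^{-q})$ such that any $N_0$ consecutive active iterations have $\sum\mu_j^q>c_1$. Put $N(\delta)=N_0+M$. Since $\Psi(n,\delta^{-q})\ge\log2$, we have $N(\delta)\lesssim\Psi(n,\delta^{-q})$.

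If iterations $k,\dots,k+N(\delta)-1$ are active, Proposition 2 gives
$$F_k-F_{k+N(\delta)}\ge\frac1M\sum_{j=k}^{k+N_0-1}(F_j-F_{j+M})\gtrsim\varepsilon^2\delta^p.\tag{12}$$
The first $K$ iterations are active, so $\lfloor K/N(\delta)\rfloor\lesssim\Delta/(\varepsilon^2\delta^p)$. The result follows because $\Delta/(\varepsilon^2\delta^p)\ge1$. □

The same estimate handles tolerances that tend to one.

**Theorem 5.** *Assume that $\nabla f$ is Lipschitz on $C$, that $\{x\in C:f(x)\le f(x_0)\}$ is bounded, and that $\{\theta_k\}\subset[0,1)$ is nondecreasing and satisfies (4). Then a run either stops at a stationary point or has a stationary limit point. If $f$ is convex, every limit point of an infinite run solves (1).*

*Proof.* Consider an infinite run. It remains in the compact level set, so $\{F_k\}$ is bounded below. We claim that
$$\liminf_{k\to\infty}\,\max\{\|d_k\|,\sqrt{\sigma_k}\}=0.\tag{13}$$

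Suppose instead that this maximum is at least $\varepsilon>0$ for all $k\ge k_0$. For $m\ge1$, the set $I_m=\{k\ge k_0:2^{-m}<\delta_k\le2^{1-m}\}$ is an interval of integers. Its iterations are active for $\delta=2^{-m}$. Divide $I_m$ into blocks of length $N(2^{-m})\lesssim nm$, with at most one incomplete block. Applying (12) to the complete blocks gives
$$\sum_{m\ge1}2^{-mp}\Big\lfloor\frac{|I_m|}{N(2^{-m})}\Big\rfloor<\infty,\qquad\text{and hence}\qquad\sum_{m\ge1}\frac{2^{-mp}|I_m|}{m}<\infty.$$
Since $h(\delta_k)\lesssim2^{-mp}/m$ on $I_m$, this contradicts (4).

By (13) and compactness, there is a subsequence along which $d_k\to0$, $\sigma_k\to0$ and $x_k\to x_*$. The point $x_*$ is stationary by Remark 1. Along the same subsequence, $F_k=f(x_k)+\sigma_k\to f(x_*)$, and monotonicity extends this to the whole sequence. If $f$ is convex, then $f(x_*)=\min_Cf$, so $f(x_k)\to\min_Cf$. □

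## 3 Worst-case examples

In this section we assume that **$\tau\le1/4$ and $n\ge M+2$**, and we set $r=n-2$. Section 3.1 describes two problems and two kinds of admissible iterations. Section 3.2 arranges these iterations into long cycles with little net decrease and derives the lower bounds.

### 3.1 Two polyhedral feasible sets

**Example A.** Let $\kappa=(1-1/L)/2$ and
$$C=\{(t,z,v)\in\mathbb R\times\mathbb R\times\mathbb R^r:t\ge0,\ 0\le z\le1,\ v\ge0\},\qquad f=\kappa t+\tfrac12\|v\|^2.$$
The *sides* of $C$ are the facets $z=0$ and $z=1$.

**Example B.** Here we require $L\ge3$ and $r=M$, and we put $\kappa=1$. For $(t,z,s)\in\mathbb R\times\mathbb R\times\mathbb R^r$, write $v=s+t(1,\dots,1)$, and let
$$C=\{(t,z,s):|z|\le t,\ v\ge0\},\qquad f=\kappa t+\tfrac12\|v\|^2.$$
The *sides* are the facets $z=-t$ and $z=t$.

In both examples, $f$ is a convex quadratic with bounded level sets in $C$ and minimum value zero. Example A has a $1$-Lipschitz gradient in every dimension. Example B is included because it needs only multiples of the identity as matrices.

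At a point $x$ on a side, we consider two kinds of directions $d$.

* The *short direction* with data $(i,\rho,\beta)$ keeps the side, increases $v_i$ by $\beta$, leaves the other $v_j$ fixed, and decreases $t$ by $\beta(\rho+v_i)/\kappa$. It satisfies
$$-\langle\nabla f(x),d\rangle=\beta\rho,\qquad f(x+\alpha d)=f(x)-\rho\alpha\beta+\tfrac12(\alpha\beta)^2.\tag{14}$$
* The *long direction* with parameter $a$ leads to the point of the opposite side at which $v=0$ and $f$ equals $f(x)-a$. Its $t$-component is $(\|v\|^2/2-a)/\kappa$, and
$$-\langle\nabla f(x),d\rangle=a+\tfrac12\|v\|^2.\tag{15}$$

Below, $\bar a\in(0,1)$ denotes a sufficiently small constant that depends only on $L$ and $M$.

**Lemma 6.** *Let $0<a\le\bar a$ and $\delta_k\le a/8$. Let $x_k$ lie on a side, with $f(x_k)\ge3/4$, and in Example B also $f(x_k)\le9/10$. Each of the following directions has $x_k+d\in C$ and $\|d\|\ge1$, and satisfies (2) for some $B_k\in\mathbb B$:*

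*(i) the short direction, if $\|v\|^2\le3a$, $\ 4a+2v_i\le\rho\le\sqrt a$ and $1\le\beta<2$;*

*(ii) the long direction with parameter $a$, if $\|v\|^2\le6a$ and, in Example B, either $v=0$ or $\min_jv_j\ge6a$.*

*In Example B, the matrix $B_k$ can be taken to be a multiple of the identity.*

*Proof.* In all cases $|d_t|\le3\sqrt a/\kappa$ and $\kappa t\ge3/4-3a$. For small $\bar a$, this gives $x_k+d\in C$. The bound $\|d\|\ge1$ will be clear from the components of $d$. It remains to verify (6).

*Example A.* We may assume that $|d_t|\le\kappa$. Set $w=(0,0,v+\beta e_i)$ in case (i), and $w=(0,d_z,0)$ in case (ii), where $d_z=\pm1$. In both cases
$$c:=w-g_k-d=(-\kappa-d_t,0,0),\qquad\|c\|\le2\kappa\|d\|.$$
Let $H$ be a symmetric orthogonal matrix mapping $d/\|d\|$ to $c/\|c\|$, with $H=I$ if $c=0$. Put $B_k=I+(\|c\|/\|d\|)H$. Then $g_k+B_kd=w$, and the eigenvalues of $B_k$ lie in $[1/L,\,2-1/L]\subset[1/L,L]$. In particular, $\|d\|_{B_k}^2\le2\|d\|^2$.

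In case (i), $G_k=\|v\|^2+\beta v_i$ and $\|d\|^2\le2\beta^2$. The left side of (6) is thus at most $\beta(3a+v_i)+\beta a\le\beta\rho$. In case (ii), $G_k=0$ and $\|d\|^2\le2$, so the left side is at most $a/2$. Now (6) follows from (14) and (15).

*Example B.* By symmetry, assume that $z=-t$. Let $e_t,e_z,e_1,\dots,e_r$ be the coordinate vectors, and put $\nu_0=e_t+e_z$ and $\nu_j=e_t+e_j$. The linear forms $\langle\nu_j,\cdot\rangle$ are nonnegative on $C$, with $\langle\nu_0,x_k\rangle=0$ and $\langle\nu_j,x_k\rangle=v_j$ for $j\ge1$. Also $g_k=e_t+\sum_{j\ge1}v_j\nu_j$.

For $d=(d_t,d_z,d^1,\dots,d^r)$, define $D=\sum_jd^j+d_z-d_t$, and take $B_k=\lambda I$ with $\lambda=1/D$. Then
$$w_k=\lambda d_z\nu_0+\sum_{j\ge1}(v_j+\lambda d^j)\nu_j.\tag{16}$$
If all these coefficients are nonnegative, then $G_k=\sum_j(v_j+\lambda d^j)v_j$. Since $r=M$, we may assume that $\|v\|_1\le1/8$.

In case (i), put $\chi=\rho+v_i\le3\rho/2$. Then $-d_t=d_z=d^j=\beta\chi$ for $j\ne i$, and $d^i=\beta(1+\chi)$. For small $\bar a$, we have $D=\beta(1+(r+2)\chi)\in[\beta,3]$ and $\|d\|^2\le2\beta^2$. Thus $B_k\in\mathbb B$, and the coefficients in (16) are nonnegative. The left side of (6) is at most
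$$\|v\|^2+v_i+\chi\|v\|_1+2\beta\delta_k\le\beta\Big(\frac{13}4a+v_i+\frac3{16}\rho\Big)\le\beta\rho.$$

In case (ii), put $\chi=a-\|v\|^2/2\in[-2a,a]$. Then $d_t=-\chi$, $d_z=2t-\chi$ and $d^j=\chi-v_j$. For small $\bar a$, we have $D=2t+r\chi-\|v\|_1\in[4/3,2]$ and $1\le\|d\|\le2$. Hence $\lambda\in[1/2,3/4]$, and the hypothesis on $v$ makes the coefficients $(1-\lambda)v_j+\lambda\chi$ nonnegative. The left side of (6) is at most
$$(1-\lambda)\|v\|^2+\lambda\chi\|v\|_1+3\delta_k\le\tfrac12\|v\|^2+\tfrac a2.$$
Again (6) follows from (14) and (15). □

We next determine the outcome of the line search.

For the long direction in Lemma 6, we have $\tau(a+\|v\|^2/2)\le a$, so the unit step is accepted. This *long move* gives
$$f(x_{k+1})=f(x_k)-a,\qquad\sigma_{k+1}\le\sigma_k+a.$$

For a short direction, (14) shows that (5) holds exactly when $\alpha\beta\le b$, where
$$b=(1-\tau)\rho+\sqrt{(1-\tau)^2\rho^2+2\sigma_k}\ \in\ \Big[\tfrac32\rho,\ 2\rho+\sqrt{2\sigma_k}\Big].\tag{17}$$
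Provided that $b\le1$, choose $\beta\in[1,2)$ with $b/\beta\in\{1,\frac12,\dots\}$. Then $\alpha_k\beta=b$. This *short move* increases $v_i$ by $b$ and gives
$$f(x_{k+1})=f(x_k)-\rho b+\tfrac12b^2=F_k-\tau\rho b,\qquad\sigma_{k+1}\le\rho b/4.\tag{18}$$
In particular,
$$\sigma_k\le\rho^2\quad\Longrightarrow\quad b\le4\rho,\quad\sigma_{k+1}\le\rho^2,\quad f(x_{k+1})\ge f(x_k)-\rho^2.\tag{19}$$

### 3.2 Slow cycles and lower bounds

**Definition 2.** An index $k$ is *$a$-ready* if $x_k$ lies on a side, $\|v\|^2\le6a$ and $\sigma_k\le a/4$. In Example B, we also require that $F_k\le9/10$, and that $v=0$ or $\min_jv_j\ge6a$.

**Proposition 7.** *For each $a\in(0,\bar a]$, there is an integer $N_a\gtrsim\Psi(n,a^{-q})$ with the following property. Suppose that $k$ is $a$-ready, $f(x_k)\ge4/5$, and $\delta_j\le a/8$ for all $j\ge k$. Then the run can be continued for $N_a$ iterations, with $\|d_j\|\ge1$ and $f(x_j)\ge3/4$ throughout, so that*
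$$f(x_{k+N_a})\ge f(x_k)-17a^p$$
*and $k+N_a$ is $a'$-ready for every $a'\in[a/2,a]$.*

*Proof.* Shift the indices so that $k=0$, keeping the earlier iterates in the definition of $F_j$. Write $f_j=f(x_j)$. The cycle has three phases. The estimates below show inductively that $f_j\ge f_0-17a\ge3/4$, and we always have $f_j\le F_0$. Thus the conditions of Lemma 6 on the function value hold at each step.

*Phase 1: crossing to the other side.* Make a long move with parameter $a$. Then $v=0$, $f_1=f_0-a$ and $\sigma_1\le5a/4$.

*Phase 2: giving back the decrease.* For $i=1,\dots,M-1$, make a short move in coordinate $i$ with $\rho=4a$, and call its increment $b_i$. By (17) and (18),
$$b_1\le8a+\sqrt{5a/2},\qquad b_{i+1}\le8a+\sqrt{2ab_i}.$$
Induction gives $b_i\le16a^{1-2^{-i}}$. Hence, for small $\bar a$, we have $b_i\le1$, $\rho\le\sqrt a$ and
$$\|v\|^2\le\big(8a+\sqrt{5a/2}\big)^2+256Ma^{3/2}\le\tfrac{11}4a,$$
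so these moves are admissible.

For $i\le M-1$, the value $f_0$ is still in memory, so $F_i\ge f_0$. Then (18) gives $f_{i+1}\ge f_0-ab_i$. In particular,
$$f_M\ge f_0-16a^p.\tag{20}$$
This also holds for $M=1$, when the phase is empty and $p=1$.

We claim that $\sigma_M\le(4a)^2$. If every $b_i$ exceeds $2\rho$, then (18) gives $f_1<\dots<f_M$, so $\sigma_M=0$. Otherwise some $b_i\le2\rho$. Then $\sigma_{i+1}\le\rho^2$, and (19) preserves this bound until the end of the phase.

*Phase 3: waiting.* There remain $m=n-M-1\ge n/(M+2)$ unused coordinates. Set
$$R=\frac{a^{-q}}{1600},\qquad m'=\min\{m,\lfloor R\rfloor\},\qquad J=1+\lfloor\log_{100}(R/m')\rfloor,$$
where $R\ge1$ for small $\bar a$. Select $m'$ unused coordinates. In round $j=0,\dots,J-1$, make one short move in each of them, with $\rho_j=4a\cdot10^j$. The choice of $J$ ensures that
$$m'\rho_{J-1}^2\le a^p/100\le a/100.\tag{21}$$

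The bound $\sigma_M\le\rho_0^2$ and (19) show that every increment in round $j$ is at most $4\rho_j\le1$. Thus a selected coordinate is at most $\frac49\rho_j$ before its move in round $j$, and at most $5\rho_j$ afterwards. The condition $4a+2v_i\le\rho_j$ holds for $j=0$ because $v_i=0$. It holds for $j\ge1$ because $\frac1{10}+\frac89<1$. By (21), we also have $\rho_j\le\sqrt a$ and
$$\|v\|^2\le\tfrac{11}4a+25m'\rho_{J-1}^2\le3a.$$
All these moves are therefore admissible.

By (19) and (21), this phase lowers $f$ by at most $m'\sum_j\rho_j^2\le a^p$. Together with (20), this proves the asserted bound on $f$. At the end, $\|v\|^2\le3a$ and $\sigma\le\rho_{J-1}^2\le a/100$. In Example B, every coordinate has been used, so $\min_jv_j\ge6a$ by (17). Hence the final index is $a'$-ready for every $a'\in[a/2,a]$.

The length of the cycle is $N_a=M+m'J$. If $m\le R$, then $m'=m$ and $J\gtrsim\log(1+R/m)$. If $m>R$, then $m'\ge R/2\ge\Psi(m,R)/2$. In either case $N_a\gtrsim\Psi(m,R)\gtrsim\Psi(n,a^{-q})$, by the monotonicity and homogeneity of $\Psi$. □

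Repeating the cycle shows that Theorem 4 is tight.

**Theorem 8.** *Let $L>1$, $\tau\le1/4$, $n\ge M+2$, $\delta\in(0,1]$ and $\Delta\ge\varepsilon^2>0$. There are a box $C\subset\mathbb R^n$, a convex quadratic $f$ with $1$-Lipschitz gradient, and a run with $\delta_k\equiv\delta$ and $f(x_0)-\min_Cf=\Delta$, such that $\|d_k\|\ge\varepsilon$ for all $k<K$, where*
$$K\gtrsim\frac{\Delta}{\varepsilon^2\delta^p}\,\Psi(n,\delta^{-q}).$$

*Proof.* Replacing $C$ by $\varepsilon C$ and $f$ by $\varepsilon^2f(\cdot/\varepsilon)$ multiplies runs by $\varepsilon$ and preserves the Lipschitz constant. We may thus assume that $\varepsilon=1$ and $\Delta\ge1$.

Suppose first that $a:=8\delta\le\bar a$. In Example A, take $x_0=(\Delta/\kappa,0,0)$, so that index $0$ is $a$-ready. Proposition 7 can be applied at least $(\Delta-4/5)/(17a^p)\gtrsim\Delta/\delta^p$ times in succession. Each application contributes $N_a\gtrsim\Psi(n,\delta^{-q})$ iterations.

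If $8\delta>\bar a$, we only need $K\gtrsim\Delta$. On the same box, take $f=t+\frac12\|v\|^2$, $x_0=(\Delta,0,0)$ and $B_k=I$. The exact direction is $(-1,0,0)$ for the first $\lfloor\Delta\rfloor$ iterations. □

**Remark 2.** (i) The lower bound does not depend on the use of $\|d_k\|$ as the stopping test. With $P_C$ the orthogonal projection, these runs also satisfy $\|P_C(x_k-g_k)-x_k\|\ge\frac12(1-1/L)\,\varepsilon$, as the $t$-component shows. (ii) The feasible sets can be made compact. Intersecting $C$ with a box that contains the origin and all the points $x_k,y_k$ preserves the run and the optimal value.

Finally, we show that condition (4) is necessary.

**Theorem 9.** *Let $\tau\le1/4$ and $n\ge M+2$. Let $\{\theta_k\}\subset[0,1)$ be nondecreasing, with $\sum_kh(\delta_k)<\infty$. Then Example A has a bounded infinite run with no stationary limit point. If $L\ge3$ and $n=M+2$, Example B has such a run in which every $B_k$ is a multiple of the identity.*

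*Proof.* The hypothesis implies that $\delta_k\downarrow0$. Choose $a_0\in(0,\bar a]$, and then $k_0\ge M$ such that $\delta_k\le a_0/(32M)$ for $k\ge k_0-M$. Define
$$k_{j+1}=k_j+N_{a_j},\qquad a_{j+1}=\max\{a_j/2,\ 8\delta_{k_{j+1}}\}.$$
Then $8\delta_{k_j}\le a_j$ and $a_{j+1}\in[a_j/2,a_j]$ for all $j$.

If $a_{j+1}=a_j/2$, then $a_{j+1}^p\le a_j^p/2$. Otherwise $\delta_{k_{j+1}}=a_{j+1}/8\ge a_j/16$, so
$$N_{a_j}\gtrsim\log(1+a_j^{-q})\gtrsim\log(2/\delta_{k_{j+1}}).$$
Since $h$ is increasing, in this second case
$$a_{j+1}^p\lesssim N_{a_j}h(\delta_{k_{j+1}})\le\sum_{k_j\le k<k_{j+1}}h(\delta_k).$$
Summing over $j$ gives $\sum_ja_j^p\lesssim a_0^p+\sum_{k\ge k_0}h(\delta_k)$. Taking $a_0$ small and then $k_0$ large, we may therefore assume that
$$\frac{a_0}4+17\sum_{j\ge0}a_j^p\le\frac1{10}.\tag{22}$$

We now build the run. Start on a side with $v=0$, and use $B_k=I$ for $k<k_0-M$. In Example A, take $d_k=(-\kappa,0,0)$. In Example B, start on the side $z=-t$ and take $d_k=(-1,1,\dots,1)/(r+2)$. In both cases $G_k=0$ (by (16) in Example B) and $-\langle g_k,d_k\rangle=\|d_k\|^2$, so (6) holds for any tolerance. These directions preserve the side and $v=0$. Unit steps are accepted, and each lowers $f$ by the same amount. We can thus choose $x_0$ so that $f(x_{k_0-M})=9/10$.

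Next, make $M$ long moves with parameter $a_0/(4M)$. After them, $k_0$ is $a_0$-ready and $f(x_{k_0})=9/10-a_0/4$. From then on, apply Proposition 7 at each $k_j$ with parameter $a_j$. This is possible for every $j$, because (22) gives $f(x_{k_j})\ge4/5$.

The run stays in a bounded level set and has $f(x_k)\ge3/4$ for all $k$. Since $f$ is convex with minimum value zero, none of its limit points is stationary. □

## 4 Final remark

For Lipschitz gradients, $\tau\le1/4$ and $n\ge M+2$, Theorems 4 and 8 determine the worst-case complexity of Algorithm 1 up to a factor that depends only on $L$, $\tau$ and $M$. In the same range, Theorems 5 and 9 show that, for convex problems and nondecreasing tolerances, the hypothesis $\sup_k\theta_k<1$ of [8, Theorem 2] can be replaced by (4) and by nothing weaker. For nonconvex problems, we have proved under (4) only that some limit point is stationary.

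Like the theorem in [8], these results range over all matrices and directions that Algorithm 1 admits. We do not claim that the lower bounds hold for the Barzilai–Borwein scaling, or for every inner solver. For instance, a solver that starts at $x_k$ and never increases $Q_k$ ensures that $\langle g_k,d_k\rangle\le-\frac12\|d_k\|_{B_k}^2$, whatever the tolerance. A solver started elsewhere need not have this property, and (3) describes what the test (2) guarantees by itself.

## A Auxiliary lemma

The following is a variant of the elliptical potential lemma [1, Lemma 11], with $q$-th powers in place of squared norms.

**Lemma 10.** *Let $V_1,\dots,V_N$ and $P_1,\dots,P_N$ be vectors in a Euclidean space, with the $V_j$ spanning a subspace of dimension at most $n$. Let $q\in(0,1]$ and $A>0$. Suppose that, for every $j$,*
$$\langle P_j,V_j\rangle>0,\qquad\|P_j\|+\sum_{i<j}|\langle P_j,V_i\rangle|\le A\langle P_j,V_j\rangle.$$
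*Then*
$$N\log(1+A^{-2})\le\frac2q\,\Psi\Big(n,\sum_j\|V_j\|^q\Big).$$

*Proof.* Put $\Sigma_j=I+\sum_{i<j}V_iV_i^T$. The hypothesis gives $\langle P_j,\Sigma_jP_j\rangle\le A^2\langle P_j,V_j\rangle^2$. By the Cauchy–Schwarz inequality,
$$\langle P_j,V_j\rangle^2\le\langle P_j,\Sigma_jP_j\rangle\langle V_j,\Sigma_j^{-1}V_j\rangle,$$
so $\langle V_j,\Sigma_j^{-1}V_j\rangle\ge A^{-2}$. Since $\det\Sigma_{j+1}=(1+\langle V_j,\Sigma_j^{-1}V_j\rangle)\det\Sigma_j$, we obtain
$$\log\det\Sigma_{N+1}\ge N\log(1+A^{-2}).$$

The Gram matrix $\Gamma$ of the $V_j$ has the same nonzero eigenvalues as $\Sigma_{N+1}-I$. List them as $\gamma_1,\dots,\gamma_n$, adding zeros if necessary. The spectral theorem and Jensen's inequality give $(\Gamma^{q/2})_{jj}\le(\Gamma_{jj})^{q/2}$. Taking traces, we get $\sum_i\gamma_i^{q/2}\le\sum_j\|V_j\|^q$.

Finally, $(1+\gamma)^{q/2}\le1+\gamma^{q/2}$ for $\gamma\ge0$, and the logarithm is concave. Therefore
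$$\log\det\Sigma_{N+1}\le\frac2q\sum_{i=1}^n\log(1+\gamma_i^{q/2})\le\frac{2n}q\log\Big(1+\frac1n\sum_j\|V_j\|^q\Big).\qquad\square$$
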